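\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Live}{\mathsf{Live}}
\newcommand{\Surj}{\operatorname{Surj}}

\title{Stable Characterizations of Influence-Based Network Centrality:\\ Lower Bounds and Nearly Optimal Test Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Teng and Zhang proved that layered graphs form a basis for the cascade profiles on $n$ nodes. Hence a Bayesian (that is, mixture-linear) centrality measure is fixed by its values on these graphs. We study the quantitative form of their theorem:
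\begin{quote}
\emph{If two Bayesian measures nearly agree on a family of test graphs, how far apart can they be on other influence instances?}
\end{quote}
For layered graphs, the worst-case error amplification is $n^{(1+o(1))n}$. On cascades of at most $\tau$ steps, for fixed $\tau\ge3$, it is $\Theta_\tau((2\tau-1)^n)$, and a lollipop graph attains this order. We construct another graph basis, whose amplification is at most $(n+2)3^n$ at every depth. No family of graphs achieves $o(3^n)$ on general instances.

For live-edge instances, which include all triggering models, we determine the trade-off between size and stability up to logarithmic factors in the exponent. For $n\log_2(n+1)\le s\le 2^{-14}n^2$, the best amplification achievable with $2^s$ tests is $2^{\widetilde\Theta(n^2/s)}$. The lower bound allows arbitrary influence instances as tests. The upper bound uses a container lemma, which expresses broadcasting on any digraph as a signed mixture of broadcasts on nearly nested digraphs.
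\end{abstract}

\section{Introduction}

An influence model assigns to each seed set a distribution over cascades~\cite{KKT}. A directed graph is a very special influence model, in which the cascade is a breadth-first search (BFS). Chen, Teng and Zhang~\cite{CTZ} discovered that the special case generates the general one: every influence model is a unique signed mixture of layered graphs. They deduced that a centrality measure which respects mixtures is determined by its values on layered graphs.

This deduction needs exact values, and a signed mixture can magnify small errors. We ask how much stronger the characterization can be made.

\begin{quote}
\emph{Which graphs determine an influence-based centrality most stably, and how many of them are needed?}
\end{quote}

\subsection{Motivations}

The basis theorem suggests two uses of layered graphs. One may compare two centrality measures by comparing them on layered graphs. One may also define a new measure by prescribing its values there, for example to extend a classical centrality that is not of the distance-based form treated in~\cite{CTZ}.

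Both uses depend on the size of the coefficients in the basis expansion. When these are large, measures that look alike on the basis can behave very differently on an ordinary network. It then matters whether the cause is the layered graphs, the use of graphs at all, or the use of a minimal family. We give bounds for each of the three.

\subsection{Our Contributions}

Fix a set $V$ of $n\ge2$ nodes. As in the basis theorem of~\cite{CTZ}, every monotone cascade on $V$ is allowed; in other words, the ambient network is complete.

\begin{definition}[Influence Profile]
A \emph{word} $w=(R_1,\dots,R_t)$ is a sequence of $t\ge0$ disjoint nonempty subsets of $V$, called its layers. Its \emph{depth} is $t$. A \emph{cascade} is a pair $(S,w)$, where the seed set $S\ne\emptyset$ is disjoint from all layers; $R_i$ is the set activated at step $i$. A \emph{profile} (or instance) $P$ gives, for every $S\neq\emptyset$, a probability distribution $P(S,\cdot)$ on the cascades with seed set $S$.
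\end{definition}

A centrality measure $\psi$ maps profiles to $\mathbb R^V$. It is \emph{Bayesian} if $\psi(\alpha P+(1-\alpha)P')=\alpha\psi(P)+(1-\alpha)\psi(P')$ for $\alpha\in[0,1]$. It is \emph{anonymous} if it commutes with relabelings of $V$.

\begin{definition}[Amplification]
Let $\cT$ be a finite family of profiles, called \emph{tests}, and let $\cC$ be a class of profiles. The \emph{amplification} $\Lambda(\cT,\cC)$ is the least $\Lambda\in[0,\infty]$ with the following property. For every $\varepsilon>0$, any two Bayesian measures that differ by at most $\varepsilon$ at every node on every test differ by at most $\Lambda\varepsilon$ at every node on every profile in $\cC$.
\end{definition}

We identify a digraph $G$ with its BFS profile $P_G$. Let $\All$ be the class of all profiles, and $\All_\tau$ the class of profiles whose cascades have depth at most $\tau$. Let $\Live$ be the class of \emph{live-edge} profiles, the convex combinations of the $P_G$. It contains all independent cascade, linear threshold and triggering instances~\cite{KKT}. Let $M$ be the number of cascades of positive depth, so $n!\le M<(n+1)^n$. Table~\ref{tab} lists our bounds.

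\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Tests & Number & Amplification on $\All$ & Amplification on $\Live$\\
\midrule
Layered basis of~\cite{CTZ} & $M+1$ & $n^{(1+o(1))n}$ & $n^{(1+o(1))n}$\\
Nested basis & $M+1$ & $\Omega(3^n)$ and $O(n3^n)$ & $2^{\Theta(n)}$\\
Best graph family & $\le2^s$ & $\Omega(3^n)$ and $O(n3^n)$ & $2^{\widetilde\Theta(n^2/s)}$\\
All digraphs & $2^{n(n-1)}$ & $\Theta(3^n)$ & $1$\\
\bottomrule
\end{tabular}
\caption{Our bounds. The third row assumes $n\log_2(n+1)\le s\le2^{-14}n^2$, and $\widetilde\Theta$ hides a factor $O(\log^4n)$.}\label{tab}
\end{table}

The bounds are worst-case over all Bayesian measures, which is the scope of \cite[Theorem~3.1]{CTZ}. Particular subfamilies can behave better. For example, the individual sphere-of-influence measures of~\cite{CTZ} are averages of their own values on layered graphs. The lower bounds $n^{(1-o(1))n}$ and $\Omega(3^n)$ hold even for anonymous measures. The lower bound in the trade-off uses measures that are not anonymous.

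In summary, we give
(a) the exact exponential rate of instability of the layered basis at each fixed depth $\tau\ge3$, and a classical centrality whose layered interpolant reaches $n^{(1-o(1))n}$;
(b) an explicit graph basis whose amplification on $\All$ is within a factor $O(n)$ of the best possible for any family of graphs; and
(c) nearly matching upper and lower bounds on the trade-off between size and stability for live-edge instances.

\subsection{Related Work}

The Bayesian axiom is due to Chen and Teng~\cite{CT}, who considered profiles that record only the final active set. The closest work to ours is~\cite{CTZ}. It proves that layered graphs are independent by an inclusion--exclusion over the first layer, and gives no bounds on the coefficients. We use that idea in Eq.~\eqref{eq:cube} and in Section~\ref{sec:nested}. M\"obius inversion also relates threshold functions to triggering distributions (cf.~\cite{CLSSZ}). Our $\Omega(3^n)$ bound is the familiar parity example for that transform.

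In approximation theory, amplification is called a norming constant, or a Lebesgue constant when the tests form a basis; see the survey~\cite{DKT}. In any $N$-dimensional function space on a finite set, Auerbach's lemma gives $N$ points with constant at most $N$. Krieg, Pozharska, Ullrich and Ullrich~\cite{KPUU} obtain $2N$ points with constant $O(\sqrt N)$. Here $N=M+1$, so these general results give only $n^{\Theta(n)}$ on $\Live$.

Our container lemma follows the fingerprint method of Kleitman and Winston~\cite{KW}, which was later extended to hypergraphs~\cite{BMS,ST}. The difference is that our containers must come from one small family that serves all input graphs. To achieve this, we grow two sets in alternation and charge the work to the side that stops first, as Even and Shiloach do~\cite{ES}. Our nested digraphs are the classical Ferrers relations~\cite{MP}. The matching lower bound combines Gilbert--Varshamov packing, a Johnson-type list bound, and Finner's inequality~\cite{Fin}.

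\section{Instability of the Layered-Graph Basis}

This section shows that the coefficients in the layered basis grow quickly with the depth of the cascades.

\subsection{Signed Mixtures}

We regard a profile as the vector of all its probabilities. Profiles span a space of dimension $M+1$, and a \emph{basis} is a spanning family of $M+1$ profiles. For a vector $P$, put
\[
\|P\|_{\cT}=\min\Big\{\sum_{P'\in\cT}|\lambda_{P'}| \;:\; P=\sum_{P'\in\cT}\lambda_{P'}P'\Big\},
\]
with value $\infty$ if there is no such representation. The affine hull of the profiles avoids the origin. Therefore the coordinates of Bayesian measures are exactly the restrictions of linear functionals, and linear programming duality gives
\begin{equation}\label{eq:dual}
\Lambda(\cT,\cC)=\sup_{P\in\cC}\|P\|_{\cT}.
\end{equation}
In particular, $\Lambda(\cT,\Live)=\max_G\|P_G\|_{\cT}$.

A \emph{layered graph} has disjoint nonempty layers $R_0,\dots,R_t\subseteq V$ and edge set $\bigcup_{i}R_{i-1}\times R_i$. Let $\cL$ be the family of layered graphs, including the edgeless graph. In our notation, \cite[Theorem~2.1]{CTZ} states that $\cL$ is a basis.

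\subsection{The Coefficients of a Lollipop}

For $2\le\tau<n$, write $V=B\cup\{v_1,\dots,v_\tau\}$ with $|B|=n-\tau$. The \emph{lollipop} $H_\tau$ consists of a clique on $B\cup\{v_1\}$ and the path $v_1\cdots v_\tau$, with every edge present in both directions. Its diameter is $\tau$. Let $\Surj(a,k)$ be the number of surjections from an $a$-set onto a $k$-set.

\begin{restatable}{proposition}{PropLollipop}\label{prop:lollipop}
Let $\emptyset\ne Q\subseteq A\subseteq B$. In the expansion of $P_{H_\tau}$ in $\cL$, the graph with the three layers
\[
Q,\qquad (B\setminus A)\cup\{v_1,\dots,v_{\tau-1}\},\qquad\{v_\tau\}
\]
has coefficient $(-1)^{\tau-1+|Q|}\Surj(|A|,\tau-1)$.
\end{restatable}

The reason is that a seed inside a layered graph starts a second wave, which runs ahead of the first. Other layered graphs must cancel this wave, and they create further waves of their own. The surjections count the orders in which these corrections occur. At fixed depth $\tau\ge3$, no profile is worse by more than a constant factor.

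\begin{restatable}[Amplification of Layered Graphs]{theorem}{ThmLayered}\label{thm:layered}
For $1\le\tau<n$, we have $\Lambda(\cL,\All_\tau)\le2\tau(2\tau+3)^n$. For $\tau\ge3$ and $n\ge2\tau-1$,
\[
(2\tau-1)^{n-2\tau+1}\le\|P_{H_\tau}\|_{\cL}\le\Lambda(\cL,\All_\tau)\le2\tau\,3^{\tau^2}(2\tau-1)^n .
\]
Both $\Lambda(\cL,\Live)$ and $\Lambda(\cL,\All)$ are $n^{(1+o(1))n}$.
\end{restatable}

\subsection{Interpolating a Classical Centrality}

The instability also arises for natural data. The \emph{in-eccentricity} of a node is the largest finite distance to it. On a layered graph, this is just the index of the node's layer, or $0$ for an isolated node.

Let $G_{b,m}$ be obtained from the layered graph with layers $K,\{v_1\},\dots,\{v_m\}$, where $|K|=b$, by adding all edges inside $K$. The remaining nodes are isolated. The new edges leave the in-eccentricity of $v_m$ equal to $m$.

\begin{restatable}{theorem}{ThmEcc}\label{thm:ecc}
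Let $\psi$ be the unique Bayesian measure that equals in-eccentricity on $\cL$. It is anonymous. For $m\ge2$ and $n\ge2m$, there is $1\le b\le n-m$ with
$|\psi_{v_m}(P_{G_{b,m}})|\ge m^{n-2m}$. For $m=\lfloor n/\ln n\rfloor$, this is $n^{(1-o(1))n}$.
\end{restatable}

\section{Stable Characterization: General Influence Profiles}\label{sec:nested}

We first find the best stability that graphs can offer. We then approach it with a basis.

\subsection{A Barrier for All Graph Families}

\begin{restatable}{theorem}{ThmBarrier}\label{thm:barrier}
Every finite $\cT\subseteq\Live$ has $\Lambda(\cT,\All_1)\ge(3^{n-1}-1)/2$, as witnessed by an anonymous measure. The family of all digraphs has amplification at most $3^n$ on $\All$.
\end{restatable}

\subsection{A Basis of Nested Graphs}

From now on digraphs may have loops, which do not affect BFS. A digraph is \emph{nested} if its out-neighborhoods form a chain under inclusion. We use two kinds of nested digraphs.
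\begin{itemize}
\item Let $X_0,\dots,X_t$ be disjoint and nonempty, and put $X_{t+1}=\emptyset$. In $N(X_0,\dots,X_t)$, each node of $X_i$ points to all of $X_0\cup\dots\cup X_{i+1}$. Every other node points to all of $V$.
\item Let $\emptyset\ne X\subseteq Y\subseteq V$. In $O(X,Y)$, each node of $X$ points to all of $X$, and each node of $Y\setminus X$ points to all of $Y$. Every other node points to all of $V$. We write $O(Y)$ for $O(Y,Y)=O(Y,V)$.
\end{itemize}
Thus $N(X_0,\dots,X_t)$ moves forward like a layered graph, but it also has every backward edge.

Let $\cN$ consist of the complete digraph $O(V)$ and one graph for each cascade $(S,(R_1,\dots,R_t))$ of positive depth. This graph is $O(S,S\cup R_1)$ if $t=1$, and $N(S,R_1,\dots,R_t)$ if $t\ge2$. Like $\cL$, the family $\cN$ is closed under relabeling.

\begin{restatable}[Nested Basis]{theorem}{ThmNested}\label{thm:nested}
The family $\cN$ is a basis, and $\Lambda(\cN,\All_\tau)\le(\tau+3)3^n$ for every $\tau\ge1$. In particular, $\Lambda(\cN,\All)\le(n+2)3^n$.
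\end{restatable}

The backward edges remove the need for repeated corrections. A seed in a late layer immediately activates all earlier layers. Its cascade therefore does not depend on how the first layers are wired, and it cancels in a single inclusion--exclusion.

\section{Stable Characterization: Live-Edge Profiles}

On live-edge profiles, using all digraphs as tests gives amplification $1$. Our main theorem describes the range between a basis and this exhaustive family.

\begin{restatable}[Size--Stability Trade-off]{theorem}{ThmTrade}\label{thm:trade}
There are absolute constants $c,C>0$ such that, whenever $n\log_2(n+1)\le s\le2^{-14}n^2$,
\[
c\,\frac{n^2}{s}\ \le\ \min_{|\cT|\le2^s}\log_2\Lambda(\cT,\Live)\ \le\ C\,\frac{n^2}{s}\log^4n .
\]
This holds whether the tests range over arbitrary profiles or only over digraphs.
\end{restatable}

\subsection{A Lower Bound for Arbitrary Tests}

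\begin{restatable}{theorem}{ThmLower}\label{thm:lower}
Let $k$ be an integer with $256\le k\le n/2$, and let $\cT$ be any family of at most $k^{n^2/(64k)}$ profiles. Then some bipartite digraph $G$ of maximum degree at most $n/(2k)$ has $\|P_G\|_{\cT}\ge\frac12e^{k/64}$.
\end{restatable}

The proof constructs many graphs, any two of which rarely produce the same cascade from a random seed set. One test can imitate only a few of them, so some graph is imitated by no test.

Taking $k=\lfloor n/128\rfloor$ shows that \emph{every} basis has amplification $2^{\Omega(n)}$, already on bounded-degree graphs. Taking $k=\Theta(\log n)$ shows that polynomial amplification on $\Live$ requires $2^{\Omega(n^2/\log n)}$ tests.

\subsection{Nearly Nested Graphs Are Nearly Optimal Tests}

Let $h=\lfloor2\log_2n\rfloor+1$. For an integer $D\ge1$, let $\cT_D$ be the family of digraphs obtained by adding at most $6nhD$ edges to a nested digraph.

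\begin{restatable}{theorem}{ThmUpper}\label{thm:upper}
We have $|\cT_D|\le(n+1)^{2n}(n^2+1)^{6nhD}$ and $\Lambda(\cT_D,\Live)\le(2n^2+1)^{4nh/D}$.
\end{restatable}

The proof rests on two lemmas, in which a digraph is identified with its edge set. The first says that a BFS profile depends linearly on which nested digraphs contain the graph.

\begin{restatable}{lemma}{LemLinear}\label{lem:linear}
Let $E_i\subseteq V\times V$ and $\lambda_i\in\mathbb R$. If $\sum_i\lambda_i\mathbf 1[E_i\subseteq F]=0$ for every nested $F$, then $\sum_i\lambda_iP_{E_i}=0$.
\end{restatable}

The second sorts the nested supergraphs of any graph into a small number of simple classes.

\begin{restatable}[Containers]{lemma}{LemContainer}\label{lem:container}
For every $E\subseteq V\times V$ and integer $D\ge1$, there is a deterministic procedure that asks questions ``is $(u,z)\in F$?'' and has the following guarantee for every nested $F\supseteq E$. It terminates after receiving at most $4nh/D$ negative answers. Moreover, $E$ together with the positively answered pairs is the union of a nested digraph and at most $2nhD$ further edges.
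\end{restatable}

Inclusion--exclusion is needed only over the negative answers, so the resulting signed mixture has small total weight.

\section{Future Work}

Our bounds leave a factor $O(\log^4n)$ in the exponent of Theorem~\ref{thm:trade}, and a factor $O(n)$ between Theorems~\ref{thm:barrier} and~\ref{thm:nested}. We also do not know the trade-off when only anonymous measures are considered, since these form a much smaller space. Finally, our stable tests are dense. It would be interesting to find the best amplification achievable with sparse or acyclic tests.

\appendix
\section{Omitted Proofs}

We view a vector as a function from nonempty seed sets to formal linear combinations of words. We write $[w]$ for the constant function with value $w$, and $\bot$ for the empty word. The unions of the layers of $w$ and $w'$ are $W$ and $W'$.

Let $y_u$ be the indicator that $u$ is a seed, and let $x_u=1-y_u$. Write $x^A=\prod_{u\in A}x_u$, and similarly $y^A$, so that $y^A=\sum_{Q\subseteq A}(-1)^{|Q|}x^Q$. The indicator of the seed set $S$ is $\delta_S=y^Sx^{V\setminus S}$. With $e(S,w)=\delta_S([w]-[\bot])$, every profile satisfies
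\begin{equation}\label{eq:profile}
P=[\bot]+\sum_{S,w}P(S,w)\,e(S,w).
\end{equation}
Here $[\bot]$ is the profile of the edgeless graph.

\subsection{The Layered Basis}

For $T\subseteq W$, define the \emph{fold} $w^T$ as follows. Delete $T$. Move each remaining node from its layer $i$ to layer $i-j$, where $j$ is the largest index below $i$ of a layer meeting $T$, and $j=0$ if there is none. The result is a word. It is the cascade in a layered graph with layers $R_0,R_1,\dots,R_t$ when the seed set meets $R_0$ and has intersection $T$ with $W$. Put
\[
\langle w\rangle=\sum_{T\subseteq W}y^Tx^{W\setminus T}[w^T].
\]

For $w\ne\bot$ and $Q\subseteq V\setminus W$, let $L(Q,w)$ be the profile of the layered graph with layers $Q,R_1,\dots,R_t$, where $Q$ is omitted if empty. Let $\partial(w)=\langle w\rangle-L(\emptyset,w)$. Considering whether the seeds meet $Q$ gives $L(Q,w)=\langle w\rangle-x^Q\partial(w)$. Hence, for pairwise disjoint $A,Z,W$ with $A\ne\emptyset$,
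\begin{equation}\label{eq:cube}
y^Ax^Z\partial(w)=-\sum_{Q\subseteq A}(-1)^{|Q|}L(Q\cup Z,w).
\end{equation}
We also have $L(Q,w)-L(\emptyset,w)=(1-x^Q)\partial(w)$. Telescoping this along the suffixes $w_{>i}=(R_{i+1},\dots,R_t)$ gives
\begin{equation}\label{eq:telescope}
\langle w\rangle-[\bot]=\partial(w)+\sum_{i=1}^{t-1}(1-x^{R_i})\,\partial(w_{>i}).
\end{equation}

Let $\Phi(w,w')=1$ if $w'$ is a fold of $w$, and $0$ otherwise. This matrix is unitriangular when words are ordered by $|W|$. Let $\mu=\Phi^{-1}$. By the geometric series, $\mu(w,w')$ is the sum of $(-1)^k$ over all \emph{chains}
\[
w=w_0,\qquad w_j=w_{j-1}^{T_j}\ \text{ with }T_j\neq\emptyset\quad(1\le j\le k),\qquad w_k=w'.
\]
From $\mu\Phi=I$ we get $x^W[w]=\sum_{w'}\mu(w,w')y^{W\setminus W'}\langle w'\rangle$. This identity stays true when every word is replaced by $\bot$, which turns $\langle w'\rangle$ into $[\bot]$. Subtract the two versions and multiply by $y^Sx^Z$, where $Z=V\setminus(S\cup W)$:
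\begin{equation}\label{eq:inverse}
e(S,w)=\sum_{w'\ne\bot}\mu(w,w')\,y^{S\cup(W\setminus W')}x^Z\big(\langle w'\rangle-[\bot]\big).
\end{equation}
Equations \eqref{eq:profile}--\eqref{eq:inverse} expand every profile in $\cL$. The expansion is unique because $|\cL|=M+1$.

\PropLollipop*
\begin{proof}
The graph in question has profile $L(Q,w_A)$, where
\[
w_A=\big((B\setminus A)\cup\{v_1,\dots,v_{\tau-1}\},\{v_\tau\}\big).
\]
In every layered graph arising from $e(S,w)$, all layers except the initial one lie in $W$. So only seed sets $S\subseteq A$ contribute.

For such $S$, the cascade is $w=((B\setminus S)\cup\{v_1\},\{v_2\},\dots,\{v_\tau\})$, and $Z=\emptyset$. Folding either deletes $v_1$ or leaves it in layer $1$. Thus $w_A$ is not a proper suffix of any $w'$ with $\mu(w,w')\ne0$. The only contribution therefore comes from $w'=w_A$ in \eqref{eq:inverse} and the first term of \eqref{eq:telescope}. By \eqref{eq:cube}, it equals $-(-1)^{|Q|}\mu(w,w_A)$.

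A chain from $w$ to $w_A$ deletes exactly $A\setminus S$, which lies in layer $1$. Each step moves all later layers forward by one. So the chains correspond to the ordered partitions of $A\setminus S$ into $\tau-2$ nonempty sets, and $\mu(w,w_A)=(-1)^{\tau-2}\Surj(|A\setminus S|,\tau-2)$. Summing over nonempty $S\subseteq A$ adds one more part to the partition.
\end{proof}

\begin{lemma}\label{lem:mu}
Let $w$ have depth $t\ge1$, and let $A\subseteq W$. Then
\[
\sum_{w':\,W'=W\setminus A}|\mu(w,w')|\le\min\Big\{t^{|A|},\ 3^{t^2}\max(1,t-2)^{|A|}\Big\}.
\]
\end{lemma}
\begin{proof}
Consider any word $w$ of depth at most $\ell$, with possibly empty $\ell$-th layer $R_\ell$. Deleting nodes of $R_\ell$ moves no other node. So inclusion--exclusion gives
\[
\sum_{T_*\subseteq R_\ell}(-1)^{|T_*|}\Phi(w^{T_*},w')=\sum_{T\subseteq W\setminus R_\ell}\mathbf 1[w^T=w'].
\]
Multiplying on the right by $\mu$ yields
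\[
\mu(w,w')=\sum_{T_*\subseteq R_\ell}(-1)^{|T_*|}\mathbf 1[w^{T_*}=w']-\sum_{\emptyset\ne T\subseteq W\setminus R_\ell}\mu(w^T,w').
\]
Every $w^T$ in the last sum has depth at most $\ell-1$, and that sum is empty when $\ell=1$. Iterate with $\ell=t,t-1,\dots,1$. We find that $\mu(w,w')$ is the sum of $(-1)^{k+|T_*|}$ over the successive folds $T_1,\dots,T_k,T_*$ from $w$ to $w'$ such that:
\begin{itemize}
\item $0\le k\le t-1$;
\item $T_j$ is nonempty and avoids the current layer $t-j+1$;
\item $T_*$ lies in the current layer $t-k$.
\end{itemize}
Such a sequence is determined by labeling each node of $A$ with an element of $\{1,\dots,t-1,*\}$. This proves the first bound.

For the second bound, group the sequences by their \emph{pattern}. This consists of $k$ and the sets $J_i=\{j:T_j\cap R_i\ne\emptyset\}$, where $R_1,\dots,R_t$ are the original layers. The surviving nodes of $R_i$ always share a position, and the pattern determines this position at every stage. We continue to update it by the folding rule even after $R_i$ is exhausted. Thus the pattern determines whether the conditions on $T_1,\dots,T_k$ hold, and together with $A$ it determines $w'$.

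Fix a pattern satisfying these conditions. Let $\eta_i=1$ if the final position of $R_i$ is $t-k$, so that the label $*$ is allowed there, and let $\eta_i=0$ otherwise. The labels are chosen independently for different $i$, and every label in $J_i$ must be used on $A\cap R_i$. By inclusion--exclusion, the pattern contributes
\[
(-1)^k\prod_{i=1}^t\ \sum_{r=0}^{|J_i|}(-1)^{|J_i|-r}\binom{|J_i|}{r}(r-\eta_i)^{|A\cap R_i|},
\]
where $0^0=1$. After $j$ steps all positions are at most $t-j$. So $k=t-1$ forces every $\eta_i=1$, and in all cases $-1\le r-\eta_i\le t-2$. The contribution is therefore at most $\max(1,t-2)^{|A|}\prod_i2^{|J_i|}$ in absolute value. The sum of $\prod_i2^{|J_i|}$ over all patterns is at most $\sum_{k<t}3^{kt}\le3^{t^2}$.
\end{proof}

\ThmLayered*
\begin{proof}
Folding never increases depth. For $w$ of depth at most $\tau$, Eqs.~\eqref{eq:cube}--\eqref{eq:inverse} therefore give
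\[
\|e(S,w)\|_{\cL}\le(2\tau-1)\,2^{|S|}\sum_{w'}|\mu(w,w')|\,2^{|W\setminus W'|}.
\]
By Lemma~\ref{lem:mu}, the sum is at most $(2\tau+1)^{n-|S|}$. For $\tau\ge3$ it is also at most $3^{\tau^2}(2\tau-3)^{n-|S|}$. Summing over $S$ in \eqref{eq:profile} proves both upper bounds.

Let $k=\tau-1$. Proposition~\ref{prop:lollipop} gives
\[
\|P_{H_\tau}\|_{\cL}\ge\sum_{A\subseteq B}(2^{|A|}-1)\Surj(|A|,k)\ge\frac12\sum_{A\subseteq B}2^{|A|}\Surj(|A|,k).
\]
The last sum counts the maps $B\to\{0,\pm1,\dots,\pm k\}$ that attain each of the absolute values $1,\dots,k$. Fixing the absolute values of $k$ nodes shows that there are at least $2^k(2k+1)^{|B|-k}$ such maps. This proves the lower bound. For the last claim, take $\tau=\lfloor n/\ln n\rfloor$ in the lower bound and $\tau=n-1$ in the first upper bound.
\end{proof}

\ThmEcc*
\begin{proof}
Anonymity follows from uniqueness. Fix $v=v_m$. Let $g(w)$ be the index of the layer of $w$ containing $v$, or $0$ if $v\notin W$. Let $f=\mu g$, so that $\sum_{T\subseteq W}f(w^T)=g(w)$. We claim that
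\[
\psi_v(P)=\sum_{S}\ \sum_{w:\,W=V\setminus S}P(S,w)f(w).
\]
On $L(Q,w)$ with $Q\neq\emptyset$, the seed sets that activate every node are $(V\setminus W)\cup T$ for $T\subseteq W$. So the right side equals $g(w)$ there. On the edgeless graph it equals $f(\bot)=0$. The claim follows by uniqueness.

Now let $w=(K,\{v_1\},\dots,\{v_m\})$ with $|K|=b\ge1$. A seed set activates all of $G_{b,m}$ exactly when it consists of the isolated nodes and a set $T\subseteq W$ meeting $K$. Its cascade is then $w^T$. Hence
\begin{equation}\label{eq:q}
q(b):=\psi_v(P_{G_{b,m}})=m+1-\sum_{T\subseteq\{v_1,\dots,v_m\}}f(w^T).
\end{equation}
We show that $q(b)=\sum_{j=1}^mc_jj^b$, with the $c_j$ independent of $b$ and $|c_m|\ge1$.

Write $g=g_0+g_1$ with $g_0(w')=\mathbf 1[v\in W']$. Then $(\mu g_0)(w')=\mathbf 1[W'=\{v\}]$, which vanishes on the words in \eqref{eq:q}. So we may replace $g$ by $g_1$. Only chains that leave $v$ in layer $2$ or later then contribute. In particular, the terms with $v\in T$ vanish.

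Consider a word $w^T$ in \eqref{eq:q} with $v$ in layer $p$. The nodes of $K$ stay in layer $1$ until deleted. Group the contributing chains by their \emph{trace}, which consists of the sequence $(T_j\setminus K)_j$ and the set $J$ of steps that meet $K$. The trace determines the motion of all nodes outside $K$. Each step in $J$ moves $v$ forward, so $|J|\le p-2$. Thus there are finitely many possible traces, and they do not depend on $b$. The number of chains with a given trace is
\[
\sum_{r=0}^{|J|}(-1)^{|J|-r}\binom{|J|}{r}(r+1)^b,
\]
since each node of $K$ either survives or chooses a step in $J$, and every step in $J$ must be chosen. This gives the stated form of $q$. The base $m$ occurs only when $p=m+1$, that is $T=\emptyset$, and $|J|=m-1$.

In that case each step in $J$ moves $v$ by exactly one, and no other step moves it. While $v$ is alone in the last layer, every step moves it, and a step that moves it by exactly one meets only layer $1$. Such a step keeps $v$ alone in the last layer. By induction, all steps lie in $J$. Every such trace therefore has sign $(-1)^{m-1}$ and final value $g_1=1$. At least one such trace exists, so $|c_m|\ge1$.

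Let $\sigma$ be the shift $q(b)\mapsto q(b+1)$. The operator $\prod_{j=1}^{m-1}(\sigma-j)$ sends $q(b)$ to $c_m(m-1)!\,m^b$, and the absolute values of its coefficients sum to $m!$. Evaluating at $b_0=n-2m+1$ gives some $b\in[b_0,n-m]$ with $|q(b)|\ge m^{b_0-1}$.
\end{proof}

\subsection{General Profiles}

\ThmBarrier*
\begin{proof}
Define the anonymous Bayesian measure
\[
\psi_v(P)=1+\sum_{\emptyset\ne S\subseteq V\setminus\{v\}}(-2)^{|S|}\Pr\nolimits_{P(S,\cdot)}[v\text{ is not activated at step }1].
\]
If exactly $r$ other nodes have no edge to $v$ in $G$, then $\psi_v(P_G)=(1-2)^r$. So $|\psi_v|\le1$ on $\Live$. Now consider the profile in which the odd seed sets avoiding $v$ activate $v$, and nothing else happens. There $\psi_v=(3^{n-1}+(-1)^{n-1})/2$. Comparing $\psi$ with the zero measure proves the lower bound.

For the upper bound, fix a cascade $(S,w)$ of positive depth. For $Q\subseteq S$, let $G_Q$ be the layered graph with layers $Q,R_1,\dots,R_t$, together with all edges from $V\setminus S$ to $R_1$. A seed outside $S$ activates all of $R_1$ by step $1$, so the cascade then does not depend on $Q$. A seed set inside $S$ produces $w$ if it meets $Q$, and $\bot$ otherwise. Hence $e(S,w)=-\sum_{Q\subseteq S}(-1)^{|Q|}P_{G_Q}$. By \eqref{eq:profile}, every profile has a representation of total weight at most $1+\sum_{S\ne\emptyset}2^{|S|}=3^n$.
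\end{proof}

\ThmNested*
\begin{proof}
Fix a cascade $(S,w)$ with $w=(R_1,\dots,R_t)$ and $t\le\tau$. We change $w$ into the word $(V\setminus S)$ by two kinds of moves. Throughout, $[\emptyset]$ means $[\bot]$.

\emph{Merging the first two layers.} Suppose $t\ge2$. Put $U=S\cup R_1$, and for $Q\subseteq S$ let
\[
G_Q=N(S\setminus Q,\ R_1\cup Q,\ R_2,\dots,R_t),
\]
omitting the first block if it is empty. Each $G_Q$ belongs to $\cN$, since $N(X_0,X_1)=O(X_0\cup X_1)$. These graphs differ only in the edges $Q\times R_2$.

Every node outside $U$ points to all of $R_2$. So the cascade from a seed set $S'\not\subseteq U$ does not depend on $Q$. From $S'\subseteq U$, the cascade is $((U\setminus S')\cup R_2,R_3,\dots,R_t)$ if $S'$ meets $R_1\cup Q$, and $(U\setminus S',R_2,\dots,R_t)$ otherwise. Now $\sum_{Q\subseteq S}(-1)^{|Q|}=0$ and $\sum_{Q\subseteq S}(-1)^{|Q|}x^{R_1\cup Q}=y^Sx^{R_1}$. Therefore
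\[
\sum_{Q\subseteq S}(-1)^{|Q|}P_{G_Q}=\delta_S\big([R_1,R_2,\dots,R_t]-[R_1\cup R_2,R_3,\dots,R_t]\big).
\]
This move has weight $2^{|S|}$. After $\max(t-1,0)$ such moves we reach $[Y\setminus S]$, where $Y=S\cup W$.

\emph{Completing the cascade.} Let $\emptyset\ne X\subseteq Y$. At a seed set $S'$, the vector
\[
P_{O(X)}+P_{O(Y)}-P_{O(X,Y)}-P_{O(V)}
\]
equals $[Y\setminus S']-[V\setminus S']$ if $S'\subseteq X$. If $S'\not\subseteq X$, its terms cancel in pairs, whether or not $S'\subseteq Y$. Summing over nonempty $X\subseteq S$ with signs $(-1)^{|S\setminus X|}$ gives $\delta_S([Y\setminus S]-[V\setminus S])$. This move has weight at most $4\cdot2^{|S|}$.

Together, the moves show that $\|\delta_S([w]-[V\setminus S])\|_{\cN}\le(\tau+3)2^{|S|}$. Every profile satisfies
\[
P=P_{O(V)}+\sum_{S,w}P(S,w)\,\delta_S\big([w]-[V\setminus S]\big).
\]
So $\|P\|_{\cN}\le(\tau+3)3^n$ for $P\in\All_\tau$. Taking $\tau=n-1$ shows that $\cN$ spans all profiles. It has at most $M+1$ members, so it is a basis.
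\end{proof}

\subsection{Live-Edge Profiles}

We use the following case of Finner's inequality~\cite{Fin}. Suppose that each of the events $\mathcal E_1,\dots,\mathcal E_m$ is determined by a subset of a finite collection of independent random variables. If every variable lies in at most $r$ of these subsets, then $\Pr[\bigcap_j\mathcal E_j]\le\prod_j\Pr[\mathcal E_j]^{1/r}$.

\ThmLower*
\begin{proof}
Let $d=\lfloor n/(2k)\rfloor\ge n/(4k)$ and $\gamma=e^{-k/64}$. Take disjoint $A,B\subseteq V$, each divided into $d$ groups of $k$ nodes. A \emph{lift} consists of a directed perfect matching from each group of $A$ to each group of $B$. It has $d^2k$ edges and maximum degree $d$.

\emph{Many distant lifts.} A random perfect matching contains $j$ prescribed disjoint edges with probability $(k-j)!/k!\le(k!)^{-j/k}\le(e/k)^j$. So a random lift contains at least half the edges of a given lift with probability at most $2^{d^2k}(e/k)^{d^2k/2}$. Choosing greedily, we obtain lifts $G_1,\dots,G_m$, any two of which share fewer than half their edges, with
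\[
m\ge\Big(\frac{k}{4e}\Big)^{d^2k/2}\ge(1.4\sqrt k)^{n^2/(32k)}\ge\gamma^{-1}k^{n^2/(64k)}\ge|\cT|/\gamma .
\]
Here we used $k\ge256$ and $n^2/(32k)\ge k/8$.

\emph{Distant lifts rarely agree.} Let $S$ contain each node of $A$ independently with probability $p=1/(4d)$. Let $\Gamma_i(S)$ be its out-neighborhood in $G_i$. Fix $i\ne j$. For $z\in B$, let $t_z$ count the in-neighbors of $z$ in $G_i$ that are not in-neighbors in $G_j$. Then $\sum_zt_z\ge d^2k/2$.

The node $z$ has at most $2d$ in-neighbors in the two graphs together. It belongs to $\Gamma_i(S)\setminus\Gamma_j(S)$ if $S$ contains exactly one of them, and that one is among the $t_z$. This has probability at least $t_zp(1-p)^{2d}\ge t_z/(8d)$. Each node of $A$ affects at most $2d$ nodes $z$. Finner's inequality gives
\[
\Pr[\Gamma_i(S)=\Gamma_j(S)]\le\prod_{z\in B}\Big(1-\frac{t_z}{8d}\Big)^{1/(2d)}\le e^{-k/32}=\gamma^2 .
\]

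\emph{One test imitates few lifts.} Given a profile $P$, draw $S$ as above and then draw a cascade from $P(S,\cdot)$. Let $R_1$ be its first layer, with $R_1=\emptyset$ if $S=\emptyset$ or the word is empty. Put $\phi_i(P)=\Pr[R_1=\Gamma_i(S)]$. This function is nonnegative and respects mixtures, and $\phi_i(P_{G_i})=1$.

For fixed $P$, any two of these $m$ events intersect with probability at most $\gamma^2$. If $r=\lceil1/\gamma\rceil$ of them had probability at least $2\gamma$, their union would have probability at least
\[
2r\gamma-\tbinom r2\gamma^2\ge\tfrac32r\gamma>1.
\]
So each test $P$ has $\phi_i(P)\ge2\gamma$ for fewer than $1/\gamma$ indices $i$. Since $m\ge|\cT|/\gamma$, some $\phi_i$ is below $2\gamma$ on every test. Applying it to any representation of $P_{G_i}$ shows that $\|P_{G_i}\|_{\cT}\ge1/(2\gamma)$.
\end{proof}

\LemLinear*
\begin{proof}
Fix a cascade $(S,(R_1,\dots,R_t))$. Let $S_{-1}=\emptyset$ and $S_i=S\cup R_1\cup\dots\cup R_i$ for $i\ge0$. Let $\nu_z(X)$ be the indicator that $E$ has no edge from $X$ to $z$. By the definition of BFS,
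\[
P_E(S,w)=\prod_{i=1}^t\prod_{z\in R_i}\big(\nu_z(S_{i-2})-\nu_z(S_{i-1})\big)\prod_{z\notin S_t}\nu_z(S_t).
\]
Expanding gives a signed sum of products $\prod_{z\in V}\nu_z(X_z)$, where each $X_z$ is one of $S_{-1},\dots,S_t$. The sets and signs do not depend on $E$. Each product equals $\mathbf 1[E\subseteq F]$ for $F=\{(u,z):u\notin X_z\}$. This digraph is nested, because the out-neighborhood of $u$ in $F$ grows with the activation time of $u$. So every coordinate of $P_E$ is a fixed linear combination of indicators $\mathbf 1[E\subseteq F]$ with $F$ nested.
\end{proof}

For a nested $F$, let $a(u)$ be the out-degree of $u$. Let $b(z)$ be the least out-degree of an in-neighbor of $z$, or $\infty$ if there is none. Then
\begin{equation}\label{eq:ferrers}
(u,z)\in F\iff b(z)\le a(u).
\end{equation}
In particular, there are at most $(n+1)^{2n}$ nested digraphs.

\LemContainer*
\begin{proof}
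View $V\times V$ as a matrix with $n$ rows and $n$ columns. Let $K\subseteq F$ be the current union of $E$ and the positively answered pairs.

The procedure works recursively on \emph{blocks} $(U,C)$ of rows and columns, starting with the whole matrix. It asks only about pairs in the current block. Neighborhoods $\Gamma(\cdot)$ are taken in the current $K$, within the block. A block is finished if $U\times C\subseteq K$; this includes blocks with no rows or no columns.

A \emph{split} consists of partitions $U=U_1\cup U_2$ and $C=C_1\cup C_2$ with $U_2\times C_1\subseteq K$. It declares the pairs of $K\cap(U_1\times C_2)$ \emph{exceptional}, and recurses on $(U_1,C_1)$ and $(U_2,C_2)$. Apart from exceptional pairs, the rows of $U_1$ have neighborhoods inside $C_1$, and the rows of $U_2$ have neighborhoods containing $C_1$. By induction, the final $K$ without its exceptional pairs is nested. For the analysis, each split \emph{charges} some rows and columns.

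\medskip\noindent\emph{The procedure on an unfinished block.} All choices follow a fixed order.
\begin{enumerate}
\item If some row $r$ has at most $D$ neighbors, split with $(U_1,C_1)=(\{r\},\emptyset)$ and charge $r$. Otherwise, if some column $c$ has at most $D$ neighbors, split with $(U_2,C_2)=(\emptyset,\{c\})$ and charge $c$. If neither applies, continue.

\item Ask about the pairs of the block until some pair $(u,z)$ is answered negatively. If none is, the block is finished. Otherwise set $X=\Gamma(u)$ and $Y=\Gamma(z)$. Both sets have more than $D$ elements. By \eqref{eq:ferrers},
\begin{equation}\label{eq:invariant}
b(x)\le a(u)<b(z)\le a(y)\qquad\text{for all }x\in X,\ y\in Y.
\end{equation}

\item Enlarge $X$ and $Y$ by the following operations.

An \emph{$X$-step} asks about the pairs $(r,x)$ where $x\in X$ and the row $r$ has more than $D$ neighbors outside $X$. At the first negative answer $(r,x)$, it adds $\Gamma(r)$ to $X$ and \emph{succeeds}. If all answers are positive, it \emph{fails}.

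A \emph{$Y$-step} asks about the pairs $(y,c)$ where $y\in Y$ and the column $c$ has more than $D$ neighbors outside $Y$. At the first negative answer $(y,c)$, it adds $\Gamma(c)$ to $Y$ and succeeds. If all answers are positive, it fails.

Both operations preserve \eqref{eq:invariant}. A new column $x'$ has $b(x')\le a(r)<b(x)$, and a new row $y'$ has $a(y')\ge b(c)>a(y)$.

Proceed in rounds. In each round, make an $X$-step if $|X|\le|C|/2$, and then a $Y$-step if $|Y|\le|U|/2$. Once both $|X|>|C|/2$ and $|Y|>|U|/2$, make only $X$-steps. Stop at the first failure of any step.

\item Ask about all pairs in $Y\times X$. By \eqref{eq:invariant}, all answers are positive.

If an $X$-step failed, split with $C_1=X$ and $U_1=\{r\in U:X\not\subseteq\Gamma(r)\}$. Every row of $U_1$ has at most $D$ neighbors in $C_2$, and $U_1\cap Y=\emptyset$. If $|X|\le|C|/2$, charge $U_1$ and $C_1$ (case A). Otherwise charge all rows and columns of the block (case B).

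If a $Y$-step failed, split with $U_2=Y$ and $C_2=\{c\in C:Y\not\subseteq\Gamma(c)\}$. Every column of $C_2$ has at most $D$ neighbors in $U_1$. Charge $U_2$ and $C_2$ (case C).
\end{enumerate}
In step 4 we always have $X\subseteq C_1$ and $Y\subseteq U_2$. Thus every split produces two strictly smaller blocks, and the procedure terminates.

\medskip\noindent\emph{There are at most $2nh$ charges.} Call $|U||C|$ the area of a block. Whenever a row or column is charged, the area of its block at least halves. In step 1, the new area is $0$. In case A, $|C_1|\le|C|/2$. In case C, $|U_2|\le|U|/2$. In case B, both $|U_1|\le|U\setminus Y|<|U|/2$ and $|C_2|<|C|/2$. The initial area is $n^2$, and charges occur only in blocks of positive area. So each of the $2n$ rows and columns is charged at most $h$ times.

\medskip\noindent\emph{Exceptional pairs.} By the degree bounds in steps 1 and 4, a split creates at most $D$ exceptional pairs per charge. The total is at most $2nhD$.

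\medskip\noindent\emph{Negative answers.} Suppose step 3 has $i$ successful $X$-steps and $j$ successful $Y$-steps. The block then receives $1+i+j$ negative answers before it is split, and $|X|>(i+1)D$ and $|Y|>(j+1)D$.
\begin{itemize}
\item In case A, every round began with an $X$-step. So $j\le i$, and $1+i+j\le2|X|/D$.
\item In case C, every round contained a $Y$-step. So $i\le j+1$, and $1+i+j\le2|Y|/D$.
\item In case B, $1+i+j\le(|X|+|Y|)/D$.
\end{itemize}
Each case has at most $2/D$ negative answers per charge. The total is at most $4nh/D$.
\end{proof}

\ThmUpper*
\begin{proof}
The size bound follows from the count of nested digraphs after \eqref{eq:ferrers}.

Fix $E$, and run the procedure of Lemma~\ref{lem:container}. Consider each transcript $\rho$ that arises for some nested $F\supseteq E$. Let $K_\rho$ be the union of $E$ and the positively answered pairs, and let $J_\rho$ be the set of negatively answered pairs. A nested $F$ contains $E$ and produces $\rho$ exactly when $K_\rho\subseteq F$ and $J_\rho\cap F=\emptyset$. So every nested $F$ satisfies
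\[
\mathbf 1[E\subseteq F]=\sum_\rho\sum_{J\subseteq J_\rho}(-1)^{|J|}\,\mathbf 1[K_\rho\cup J\subseteq F].
\]
Lemma~\ref{lem:linear} turns this into
\[
P_E=\sum_\rho\sum_{J\subseteq J_\rho}(-1)^{|J|}P_{K_\rho\cup J}.
\]
Let $q=\lfloor4nh/D\rfloor$. Each $K_\rho\cup J$ is a nested digraph with at most $2nhD+q\le6nhD$ further edges, so it lies in $\cT_D$. The procedure is deterministic, so $J_\rho$ determines $\rho$. Hence the total weight is at most $\sum_{j\le q}\binom{n^2}{j}2^j\le(2n^2+1)^q$. Equation~\eqref{eq:dual} completes the proof.
\end{proof}

\ThmTrade*
\begin{proof}
For the lower bound, let $k=\lfloor n^2/(64s)\rfloor$. Then $256\le k\le n/2$ and $2^s\le k^{n^2/(64k)}$. Theorem~\ref{thm:lower} gives $\Lambda(\cT,\Live)\ge e^{k/128}$ for every family $\cT$ of at most $2^s$ profiles.

For the upper bound, Theorem~\ref{thm:upper} provides a constant $C_0$ with
\[
\log_2|\cT_D|\le C_0nD\log^2n\qquad\text{and}\qquad\log_2\Lambda(\cT_D,\Live)\le C_0(n/D)\log^2n.
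\]
If $s\ge C_0n\log^2n$, take $D=\lfloor s/(C_0n\log^2n)\rfloor$. Otherwise use $\cN$. It has at most $(n+1)^n\le2^s$ members, and Theorem~\ref{thm:nested} gives $\log_2\Lambda(\cN,\Live)=O(n)=O((n^2/s)\log^2n)$.
\end{proof}

\end{document}
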